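# Dueling Bandits Without Margin Assumptions: A Minimax Characterization of the Uncovered Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Tournament solutions supply stochastic dueling bandits with winning arms that always exist, but the known regret bounds for general solutions deteriorate as pairwise probabilities approach $\frac12$. We study the worst case over all preference matrices. We charge each arm its *handicap*, the least amount by which its win probabilities must be raised to make it a winner. For the top cycle, uncovered set and Banks set, this equals the usual Condorcet regret whenever a Condorcet winner exists.

Our main result is that a Condorcet-consistent, clone-proof tournament solution has minimax handicap regret $\tilde O(\sqrt T)$ for every number of arms $K$ if and only if it contains the uncovered set. Otherwise its regret is $\Omega(T^{2/3})$ for every sufficiently large $K$. For the uncovered set we obtain regret $\tilde O(K^{3/4}\sqrt T)$. We also characterize when sublinear regret is possible. For every fixed $K\ge27$, the Copeland set has minimax handicap regret $\tilde\Theta(T^{2/3})$, while the Banks, minimal covering, bipartisan, tournament equilibrium, Slater and Markov sets all have linear regret.

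## 1 Introduction

In the stochastic dueling bandit problem, a learner repeatedly compares two of $K$ arms and observes a noisy outcome [1]. When one arm beats all others, the regret relative to this Condorcet winner is well understood. It is logarithmic in the horizon $T$ on each fixed instance, and of order $\sqrt{KT}$ in the worst case [2, 3].

Such an arm need not exist. Ramamohan, Rajkumar and Agarwal [4] therefore proposed tournament solutions as targets. They treated the top cycle, uncovered set, Banks set and Copeland set within one framework, and proved for each a bound of the form $\ln T\cdot\sum_{i<j}r(i,j)/\Delta_{ij}^2$ plus a constant. Here $\Delta_{ij}$ is the margin between two arms and $r$ is the regret of comparing them. A single near tie can make such a bound vacuous. These bounds also depend on $T$ in the same way for all four solutions, so they do not tell us which targets can be learned at the Condorcet rate.

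We answer this question for a direct generalization of the suboptimality gap: an arm is charged according to how much better it would have to be in order to win. The solutions then separate sharply (Table 1), and the boundary of $\sqrt T$ regret is the uncovered set.

| Tournament solution | Number of arms | Minimax handicap regret for fixed $K$ |
|---|---|---|
| Top cycle, uncovered set | $K\ge2$ | $\tilde\Theta(\sqrt T)$ |
| Copeland set | $K\ge6$ | $\tilde\Theta(T^{2/3})$ |
| Banks, minimal covering, bipartisan, tournament equilibrium sets | $K\ge27$ | $\Theta(T)$ |
| Slater set, Markov set | $K\ge4$ | $\Theta(T)$ |

**Table 1:** Rates established in this paper. Tildes hide logarithmic factors.

**Contributions.** All results concern handicap regret and Condorcet-consistent solutions.

1. We give two algorithms for the uncovered set that assume neither a Condorcet winner nor a lower bound on the margins. The first is anytime and has regret $\tilde O(K\sqrt T)$, as well as $O(\ln T\cdot\sum_{i<j}1/\Delta_{ij})$ for fixed $K$ and confidence. The second has regret $\tilde O(K^{3/4}\sqrt T)$.
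2. We show that a clone-proof solution that omits even one uncovered arm of one tournament has regret $\Omega(T^{2/3})$ for all large $K$. The uncovered set is thus the unique finest clone-proof solution with $\tilde O(\sqrt T)$ regret.
3. We give a necessary and sufficient combinatorial condition for sublinear regret, and use it to classify the solutions in Table 1.

**Related work.** The closest work is [4]. We use its UCB template, which builds on [2]. Logarithmic regret for the Copeland set was obtained in [5]; see [6] for a survey. Worst-case guarantees without a Condorcet winner are known for von Neumann winners [7] and Borda winners [8]. These targets depend on the magnitudes of the probabilities and are not tournament solutions. The three rates in Table 1 also occur in finite partial monitoring [9], whose local observability condition motivates our $T^{2/3}$ lower bound. That theory does not apply directly, since our loss is discontinuous in the preference matrix.

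Several ingredients come from social choice. The handicap is a relative of the margin of victory [10, 11], which counts edge reversals or transferred weight. Our criterion for sublinear regret uses a variant of necessary winners [12]. The covering relation in Section 3 is due to Gillies (see [13]). Random pivots have been used to find uncovered arms from noiseless queries [14]. Moulin [15] characterized the uncovered set by an expansion axiom, whereas our characterization is statistical.

**Organization.** Section 2 sets up the problem. Section 3 presents the algorithms, and Section 4 the lower bounds and classification. The longer proofs are in the appendices.

## 2 Dueling Bandits, Tournament Solutions, and Handicap Regret

**Dueling bandits.** Let $K\ge2$. We write $\mathcal P_K$ for the set of matrices $\mathbf P\in[0,1]^{K\times K}$ with $P_{ij}+P_{ji}=1$, and $P_{ij}\ne\frac12$ for $i\ne j$. The margins $\Delta_{ij}=|P_{ij}-\frac12|$ may be arbitrarily small. On trial $t$ the learner picks arms $i_t,j_t$, possibly equal, and $i_t$ wins with probability $P_{i_tj_t}$, independently of the past. We say that $i$ *beats* $j$, written $i\succ j$, if $P_{ij}>\frac12$. This defines a tournament $\tau_{\mathbf P}$.

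**Tournament solutions.** A tournament solution $S$ assigns to each tournament a nonempty set of its arms, and is invariant under relabeling. Throughout, $S$ is *Condorcet-consistent*: if one arm beats all others, $S$ selects that arm alone.

**Definition 1 (Standard solutions; see [16]).**

- The *top cycle* TC is the smallest nonempty set whose members beat all non-members.
- The *uncovered set* UC is the set of *kings*, the arms that reach every other arm by a path of length at most two.
- The *Banks set* BA consists of the top arms of the inclusion-maximal transitive subtournaments.
- The *Copeland set* CO consists of the arms with the fewest losses.
- A set $B$ is *covering* if for each $x\notin B$, some $y\in B$ beats $x$ and every member of $B$ that $x$ beats. The *minimal covering set* MC is the covering set contained in all others [17].
- The *Slater set* consists of the top arms of the linear orders that disagree with the fewest edges.
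- The *Markov set* consists of the arms of largest stationary probability in the chain that draws a uniformly random opponent and moves to the winner.

About the bipartisan set BP and the tournament equilibrium set TEQ, we need only the known inclusions $\mathrm{BP}\subseteq\mathrm{MC}\subseteq\mathrm{UC}\subseteq\mathrm{TC}$ and $\mathrm{TEQ}\subseteq\mathrm{BA}\subseteq\mathrm{UC}$ [16].

**Regret.** A measure that charges every loser a fixed amount has linear worst-case regret already with two nearly tied arms. A worst-case theory must therefore charge little for arms that almost win.

**Definition 2 (Handicap).** For $\eta\ge0$, let $\tau_{\mathbf P}^{i,\eta}$ be obtained from $\tau_{\mathbf P}$ by reversing every edge $k\succ i$ with $\Delta_{ki}\le\eta$. The *handicap* of arm $i$ is
$$h^S_{\mathbf P}(i)=\min\{\eta\ge0:\ i\in S(\tau_{\mathbf P}^{i,\eta})\}.$$

Thus we add $\eta$ to all of $i$'s win probabilities and break any resulting ties in its favor. The regret and the minimax regret are
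$$\mathcal R_T^S=\sum_{t=1}^T\frac{h^S_{\mathbf P}(i_t)+h^S_{\mathbf P}(j_t)}2,\qquad \mathcal R^*(S,K,T)=\inf_{\text{algorithms}}\ \sup_{\mathbf P\in\mathcal P_K}\mathbf E[\mathcal R_T^S].$$
Our upper bounds also hold with the maximum of the two handicaps in place of their average.

**Proposition 3 (Basic properties).**

*(a) We have $h^S_{\mathbf P}(i)\le\frac12$, and $h^S_{\mathbf P}(i)=0$ exactly when $i\in S(\tau_{\mathbf P})$.*

*(b) If $S\subseteq S'$, then $h^{S'}_{\mathbf P}\le h^S_{\mathbf P}$.*

*(c) If $w$ is a Condorcet winner, then $h^S_{\mathbf P}(i)\ge\Delta_{wi}$, with equality for $S\in\{\mathrm{BA},\mathrm{UC},\mathrm{TC}\}$.*

PROOF. Parts (a) and (b) follow from the definition and Condorcet consistency. For (c), let $i\ne w$. If $\eta<\Delta_{wi}$, then $w$ is still the Condorcet winner of $\tau_{\mathbf P}^{i,\eta}$. If $\eta=\Delta_{wi}$, then $i$ is the only arm that beats $w$. It is therefore the top of every transitive subtournament containing $\{i,w\}$, and so is a Banks winner. □

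## 3 Algorithms for the Uncovered Set

Comparing all pairs to precision $\varepsilon$ costs regret of order $1/\varepsilon^2$, which leads to a $T^{2/3}$ rate. To obtain $\sqrt T$, precise comparisons must be confined to arms already known to have small handicap. The difficulty is that an arm's handicap can depend on edges far too close to a tie to be resolved. Our certificates avoid such edges.

### 3.1 Representative Sets

An *oriented graph* has no loops and at most one edge between any two arms. Let $G$ be such a graph, with edges written $i\to j$. It will record the comparisons resolved so far.

**Definition 4 (Representative set).** For $A\subseteq[K]$, an arm $y\in A$ *represents $x$ over $A$* if $y\to x$, and every $k\in A$ with $k\to y$ also has $k\to x$. Let $\Gamma(A)$ be the set of arms in $A$ that no arm represents over $A$. The set $A$ is *representative* if every arm outside $A$ is represented over $A$.

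The set $[K]$ is trivially representative. The next lemma shows that resolving pairs inside a representative set is enough to certify a handicap in the whole tournament.

**Lemma 5 (Shrinking and certification).** *Let $A$ be representative.*

*(a) The set $\Gamma(A)$ is nonempty, and every $A'$ with $\Gamma(A)\subseteq A'\subseteq A$ is representative.*

*(b) Suppose $G\subseteq\tau_{\mathbf P}$. Let $a\in\Gamma(A)$ and $\eta\ge0$, and suppose $\Delta_{ak}\le\eta$ for every $k\in A$ not joined to $a$ in $G$. Then $h^{\mathrm{UC}}_{\mathbf P}(a)\le\eta$.*

### 3.2 An Anytime UCB Algorithm

Fix $\delta\in(0,1)$. If $i$ and $j$ have been compared $n\ge1$ times, and $i$ has won a fraction $\hat P_{ij}$ of these comparisons, set
$$U_{ij}=\hat P_{ij}+\sqrt{\ln(2K^2n^2/\delta)/(2n)}.$$
Set $U_{ij}=1$ if $n=0$. Let $G$ contain $i\to j$ whenever $U_{ji}<\frac12$. A pair of distinct arms not joined in $G$ is *unresolved*, and its *width* is $w_{ij}=U_{ij}+U_{ji}-1>0$. On each trial, the algorithm UCB-REP plays the pair returned by Algorithm 1.

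**Algorithm 1** SELECTPROC-REP

1. Set $A\leftarrow[K]$ and $\beta\leftarrow\frac12$.
2. Let $\omega$ be the largest width of an unresolved pair in $A$, or $0$ if there is none.
3. If $\omega\ge\beta/2$, **return** an unresolved pair in $A$ of width $\omega$.
4. Set $A\leftarrow\Gamma(A)$ and $\beta\leftarrow\omega$.
5. If $\beta=0$, **return** $(a,a)$ for any $a\in A$. Otherwise go to line 2.

Here $\beta$ bounds the handicap of every arm in $A$. The set is rebuilt on each trial because a newly resolved edge can bring a discarded arm back.

**Theorem 6 (Regret bound for UCB-REP).** *Let $\mathbf P\in\mathcal P_K$ and $L_T=\ln(2K^2T^2/\delta)$. With probability at least $1-\delta$, for all $T$ simultaneously,*
$$\mathcal R_T^{\mathrm{UC}}\le\min\Bigg\{5K\sqrt{L_TT},\ \sum_{i<j:\ \{i,j\}\not\subseteq\mathrm{UC}(\tau_{\mathbf P})}\Big(\frac12+\frac{8L_T}{\Delta_{ij}}\Big)\Bigg\}.$$

### 3.3 Reducing the Dependence on the Number of Arms

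Our second algorithm, SAMPLE-REP, knows $T$. It compares all pairs of a representative set only to a coarse precision, and makes just $\tilde O(K)$ comparisons at a fine precision. Let
$$\Lambda=\ln(2K^2T^2),\qquad\varepsilon=K^{3/4}\sqrt{\Lambda\ln K/T},\qquad\gamma=\varepsilon\sqrt K/\ln K,$$
and let $m\ge0$ be the least integer with $2^{-m}\le\gamma$.

A *test at precision $\eta$* plays a pair $\lceil2\Lambda/\eta^2\rceil$ times. If one arm wins more than a fraction $\frac12+\frac\eta2$ of the plays, it is declared the winner and the corresponding edge is added to $G$, which starts empty. A *level-$\ell$ test* has precision $2^{-\ell}$, and a *fine test* has precision $\varepsilon$. Each pair undergoes each kind of test at most once, and its result is stored. We write $k\rhd x$ if the fine test of $\{k,x\}$ declares $k$ the winner.

The algorithm maintains sets $A_0=[K]$ and $A_1,\dots,A_m$, the latter initially empty. It calls the following routine at the start and after every fine test.

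**Algorithm 2** REFRESH

For $\ell=1,\dots,m$: if some pair in $A_{\ell-1}$ has not had its level-$\ell$ test, run that test and restart from $\ell=1$. Otherwise set $A_\ell\leftarrow A_\ell\cup\Gamma(A_{\ell-1})$.

Write $A=A_m$. Let $\pi(z)=z$ for $z\in A$, and otherwise let $\pi(z)$ be an arm that currently represents $z$ over $A$. The main routine keeps a candidate $a$ and, for each arm $z$, a *witness* $f(z)\in A$ with $f(z)=z$ or $f(z)\to z$. It tries to empty the set
$$X=\{z:\ f(z)\rhd a\}.$$

**Algorithm 3** SAMPLE-REP

Set $f\leftarrow\pi$, choose any $a\in A$, and fine-test $a$ against all witnesses. While $X\ne\emptyset$, let $n=|X|$ and $Y=[K]\setminus X$, and perform the following round.

1. Draw $\lceil(8K/n)\ln(16K^2)\rceil$ arms independently and uniformly from $[K]$. Let $Q$ be the set of witnesses of those drawn arms that lie in $Y$.
2. Fine-test every arm of $X\cap A$ against every arm of $Q$. This includes arms of $X$ that enter $A$ during this step.
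3. For each $z\in X$, let $y=\pi(z)$.
   - If $y\in Y$, set $f(z)\leftarrow f(y)$.
   - Otherwise, if some $k\in Q$ has $k\rhd y$, set $f(z)\leftarrow k$.
   - Otherwise put $z$ in a set $X'$, which is empty at the start of the round.
4. If $|X'|>7n/8$, set $f(z)\leftarrow\pi(z)$ for all $z\in X'$, set $a\leftarrow\pi(z^*)$ for a uniformly random $z^*\in X'$, and fine-test $a$ against all witnesses.
5. Recompute $X$.

Once $X=\emptyset$, play $(a,a)$ on all remaining trials.

**Theorem 7 (Regret bound for SAMPLE-REP).** *There is a universal constant $C$ such that for all $K\ge2$, $T\ge1$ and $\mathbf P\in\mathcal P_K$,*
$$\mathbf E[\mathcal R_T^{\mathrm{UC}}]\le CK^{3/4}\sqrt{T\ln K\,\ln(KT)}.$$

By Proposition 3(b), both theorems also bound the regret for every solution containing UC, including the top cycle.

## 4 Lower Bounds and Classification

### 4.1 Which Solutions Admit $\sqrt T$ Regret?

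If a solution rejects some kings, the learner must check that its favorite arm is not one of them. We show that this check can require precise comparisons with very bad arms.

**Definition 8 (Matched king).** An arm $a$ is a *matched king* if one can assign to each arm $x\succ a$ a distinct arm $\mu(x)$ with $a\succ\mu(x)\succ x$, leaving at least one arm beaten by $a$ unassigned.

**Theorem 9 (Lower bounds).**

*(a) For every $S$ and all $T\ge K\ge2$, we have $\mathcal R^*(S,K,T)\ge\sqrt{KT}/32$.*

*(b) If $S$ omits a matched king of some tournament on $K$ arms, then $\mathcal R^*(S,K,T)\ge T^{2/3}/(8K^3)$ for all $T\ge1$.*

Part (a) is the standard bandit lower bound. Part (b) extends to all kings under a weak form of independence of clones.

**Definition 10 (Clone-proof solution).** A *clone* of $b$ is a new arm with the same results as $b$ against every other arm. A solution is *clone-proof* if a losing arm remains a loser when a clone of another arm is added.

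The solutions TC, UC, BA, MC, BP and TEQ are clone-proof [16, 18].

**Theorem 11 (Characterization of the uncovered set).** *Let $S$ be Condorcet-consistent and clone-proof.*

*(a) If $\mathrm{UC}(\tau)\subseteq S(\tau)$ for every tournament $\tau$, then for all $T\ge K\ge2$,*
$$\sqrt{KT}/32\ \le\ \mathcal R^*(S,K,T)\ \le\ CK^{3/4}\sqrt{T\ln K\,\ln(KT)}.$$

*(b) Otherwise there is $K_0$ such that $\mathcal R^*(S,K,T)\ge T^{2/3}/(8K^3)$ for all $K\ge K_0$ and $T\ge1$.*

PROOF. Part (a) combines Theorems 7 and 9(a). For (b), let $a$ be a king of $\tau$ with $a\notin S(\tau)$. Each $x\succ a$ has an arm $y_x$ with $a\succ y_x\succ x$. For each such $x$, add a fresh clone of $y_x$ and call it $\mu(x)$. The original arms beaten by $a$ remain unassigned, so $a$ is now a matched king. Further clones of these arms bring the number of arms to any $K\ge2|\tau|$. Since $S$ is clone-proof, it still omits $a$, and Theorem 9(b) applies. □

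### 4.2 Which Solutions Admit Sublinear Regret?

**Definition 12 (Secure arm).** An arm $a$ is *secure for $S$* in an oriented graph $G$ if $a\in S(\tau)$ for every tournament $\tau\supseteq G$ in which $a$ loses only to its in-neighbors in $G$.

Thus a secure arm is a winner whenever it wins its own ties, however the other ties are broken.

**Theorem 13 (Criterion for sublinear regret).** *Fix $S$ and $K$. If every oriented graph on $K$ arms has a secure arm, then*
$$\mathcal R^*(S,K,T)=O\big(K^2T^{2/3}\ln^{1/3}(KT)\big).$$
*Otherwise $\mathcal R^*(S,K,T)\ge T/(4K)$ for all $T\ge1$.*

Together, Theorems 11 and 13 give a trichotomy. For a clone-proof solution and any sufficiently large fixed $K$, the minimax regret is $\tilde\Theta(\sqrt T)$, $\tilde\Theta(T^{2/3})$ or $\Theta(T)$, and the theorems determine which.

**Theorem 14 (Rates for standard solutions).** *For fixed $K$:*

*(a) The Copeland set has minimax regret $\tilde\Theta(T^{2/3})$ if $K\ge6$.*

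*(b) The solutions BA, TEQ, MC and BP have minimax regret at least $T/(4K)$ if $K\ge27$.*

*(c) The Slater and Markov sets have minimax regret at least $T/(4K)$ if $K\ge4$.*

Part (b) is consistent with the logarithmic bound of [4] for the Banks set, because the hard matrices depend on $T$.

## 5 Conclusion

Under handicap regret, the uncovered set can be learned at the Condorcet rate in $T$ on every preference matrix, and no strictly finer clone-proof solution can be for large $K$. The lower bounds extend to any regret measure that dominates a constant multiple of the handicap. They need not hold for smaller measures.

Two questions remain open. We have not determined the optimal dependence on $K$ for the uncovered set, whose exponent lies between $\frac12$ and $\frac34$. We also do not know whether some clone-proof solution has rate $T^{2/3}$ for all large $K$, since our example of that rate, the Copeland set, is not clone-proof.

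## A Proof of Lemma 5

In Appendices A–C we write $h$ for $h^{\mathrm{UC}}_{\mathbf P}$. We begin with a sufficient condition for a small handicap.

**Lemma 15.** *Let $\eta\ge0$. Suppose that for every arm $x$ there is an arm $k$, with $k=x$ or $k\succ x$, such that $P_{ka}\le\frac12+\eta$. Then $h(a)\le\eta$.*

PROOF. Fix $x\ne a$ and the corresponding $k$. In $\tau_{\mathbf P}^{a,\eta}$, the arm $a$ equals or beats $k$. Also $k$ equals or beats $x$, since only edges into $a$ were reversed. Hence $a$ is a king of $\tau_{\mathbf P}^{a,\eta}$. □

PROOF. [Proof of Lemma 5]

(a) Suppose that $y'$ represents $y\in A$, and that $y$ represents $x$, both over $A$. Since $y'\in A$ and $y'\to y$, we have $y'\to x$. Moreover, for $k\in A$,
$$k\to y'\implies k\to y\implies k\to x.$$
So $y'$ represents $x$ over $A$. Representation is therefore transitive, and it is irreflexive because $G$ has no loops.

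Every arm outside $\Gamma(A)$ has a representative in $A$. Following representatives must end in $\Gamma(A)$. Thus $\Gamma(A)$ is nonempty, and every arm outside it is represented over $A$ by a member of $\Gamma(A)$. That member also represents it over any $A'$ with $\Gamma(A)\subseteq A'\subseteq A$.

(b) Let $B=\{k\in A:\ k\not\to a\}$. Each $k\in B$ has $P_{ka}\le\frac12+\eta$. By Lemma 15, it suffices to show that every arm outside $B$ has an in-neighbor in $B$.

First let $y\in A\setminus B$, so that $y\to a$. Since $y$ does not represent $a$, some $k\in A$ has $k\to y$ and $k\not\to a$. This $k$ lies in $B$.

Next let $x\notin A$, and let $y$ represent $x$. If $y\in B$, we are done, since $y\to x$. Otherwise some $k\in B$ has $k\to y$, and hence $k\to x$. □

## B Proof of Theorem 6

PROOF. Algorithm 1 terminates: if line 4 leaves $A$ unchanged and $\beta>0$, the next pass has $\omega=\beta$ and returns in line 3.

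By Hoeffding's inequality, the confidence interval for a given pair after $n$ comparisons fails with probability at most $\delta/(K^2n^2)$. Summing over pairs and over $n$, with probability at least $1-\delta$ we have $P_{ij}\le U_{ij}$ for all pairs on all trials. We work on this event.

Then $G\subseteq\tau_{\mathbf P}$. As in [4], an unresolved pair has one UCB at least $\frac12+\Delta_{ij}$ and the other at least $\frac12$, so
$$\Delta_{ij}\le w_{ij}.\tag{1}$$

We claim that throughout Algorithm 1, the set $A$ is representative and $h\le\beta$ on $A$. This holds in line 1. Line 4 preserves it, by Lemma 5 and Eq. (1). Consequently, a pair $(a,a)$ returned in line 5 has zero regret, and a pair $(i,j)$ returned in line 3 satisfies
$$\max\{h(i),h(j)\}\le2w_{ij}.\tag{2}$$

Suppose a pair $i<j$ is played $N_{ij}\ge1$ times in the first $T$ trials. Its first play costs at most $\frac12$. After $n\ge1$ plays, its width is at most $\sqrt{2L_T/n}$. By Eq. (2), its total regret is at most
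$$\frac12+\sum_{n=1}^{N_{ij}-1}2\sqrt{2L_T/n}\ \le\ \frac12+4\sqrt{2L_T(N_{ij}-1)}.\tag{3}$$

Applying Eq. (1) at its last play gives $N_{ij}-1\le2L_T/\Delta_{ij}^2$. Substituting into Eq. (3) gives the second bound of the theorem, since a pair of kings costs nothing.

For the first bound, sum Eq. (3) over the pairs played. By the Cauchy–Schwarz inequality,
$$\mathcal R_T^{\mathrm{UC}}\le\tfrac12\min\{K^2/2,\,T\}+4\sqrt{2L_T}\sqrt{K^2T/2}\le5K\sqrt{L_TT}.\qquad\square$$

## C Proof of Theorem 7

We may assume $\varepsilon<1$, since otherwise the trivial bound $T/2$ suffices. A test at precision $\eta\le1$ then takes at most $3\Lambda/\eta^2$ trials. We analyze the algorithm without a time limit, since stopping at $T$ only lowers the regret.

Draw the samples for every possible test in advance. Let $\mathcal E$ be the event that every test estimates its probability to within half its precision. Each test violates this with probability at most $2e^{-\Lambda}$. Since $\gamma\ge\varepsilon\ge T^{-1/2}$, there are $m+1\le2T$ kinds of test. Hence $\Pr(\mathcal E^c)\le1/T$, and $\mathcal E^c$ contributes at most $\frac12$ to the expected regret. On $\mathcal E^c$ the algorithm may play arbitrarily if a step is undefined.

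From now on, fix samples for which $\mathcal E$ holds. Then:

- $G\subseteq\tau_{\mathbf P}$ at all times.
- If a test at precision $\eta$ does not declare $k$ the winner against $x$, then $P_{kx}\le\frac12+\eta$.
- The relation $\rhd$ is a fixed asymmetric relation on all arms, which the algorithm uncovers gradually.

The first of the next two lemmas controls the handicaps of tested arms. The second controls the number of fine tests.

**Lemma 16.** *The sets $A_\ell$ only grow, and every arm in $A_\ell$ has $h\le2^{-\ell}$. Whenever REFRESH finishes, $A=A_m$ is representative.*

PROOF. Growth is immediate. We also have $A_\ell\subseteq A_{\ell-1}$ at all times, since arms enter $A_\ell$ only from $A_{\ell-1}$. REFRESH finishes because each restart uses up a test.

Between restarts $G$ is fixed, and we argue by induction on $\ell$. The set $A_0$ is representative and has $h\le1$. Suppose $A_{\ell-1}$ is representative when $A_\ell$ is updated. All its pairs have had their level-$\ell$ tests, so Lemma 5(b) gives $h\le2^{-\ell}$ on $\Gamma(A_{\ell-1})$. After the update, $\Gamma(A_{\ell-1})\subseteq A_\ell\subseteq A_{\ell-1}$, so $A_\ell$ is representative by Lemma 5(a). □

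**Lemma 17.** *Every round preserves the property that $f(z)\in A$, and that $f(z)=z$ or $f(z)\to z$, for all $z$. If a round starts with $|X|=n$, the expected size of $X$ at its end is at most $15n/16$.*

PROOF. All values assigned to $f$ lie in $A$, and both $A$ and $G$ only grow. Consider step 3, with $y=\pi(z)$.

- If $y\in Y$, then $y\ne z$, so $y$ represents $z$. Either $f(y)=y$, or $f(y)\in A$ and $f(y)\to y$. In both cases $f(y)\to z$.
- If $y\notin Y$, then $y\in X\cap A$, so $y$ was tested against all of $Q$ in step 2. If $k\in Q$ has $k\rhd y$, then $k\to y$. Since $k\in A$, and $y$ equals or represents $z$, we get $k\to z$.

The assignments in step 4 are valid by the definition of $\pi$. This proves the first claim.

For the second claim, define at the start of the round
$$d(x)=|\{z\in Y:\ f(z)\rhd x\}|,\qquad x\in[K].$$
Call $Q$ *good* if every arm $x$ with $d(x)>n/8$ has some $k\in Q$ with $k\rhd x$. The probability that $Q$ is not good is at most
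$$K\exp\Big(-\frac n{8K}\cdot\frac{8K}n\ln(16K^2)\Big)=\frac1{16K}.$$

Every witness assigned in step 3 belongs to $f(Y)$, and no member of $f(Y)$ satisfies $\rhd$ against the current candidate. Hence, if $|X'|\le7n/8$, the new set $X$ equals $X'$.

Suppose instead that $|X'|>7n/8$ and that $Q$ is good. We count the new members of $X$ in three groups.

- No $k\in Q$ has $k\rhd\pi(z^*)$, by the definition of $X'$. So $Y$ contributes $d(\pi(z^*))\le n/8$ members.
- The old set $X\setminus X'$ contributes fewer than $n/8$ members.
- By asymmetry, $\pi(z)\rhd\pi(z^*)$ holds for at most half of the ordered pairs $(z,z^*)\in X'\times X'$. So $X'$ contributes at most $n/2$ members in expectation.

Thus, given any good $Q$, the expected new size is at most $7n/8$. The size never exceeds $K$, so overall its expectation is at most $7n/8+1/16\le15n/16$. □

PROOF. [Proof of Theorem 7] We bound the regret of the level tests, the fine tests and the final phase.

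By Lemma 16, a level-$\ell$ test involves only arms with $h\le2^{1-\ell}$. If $m=0$ there are no such tests. Otherwise $2^m<2/\gamma$, and together they cost at most
$$\sum_{\ell=1}^m\frac{K^2}2\cdot3\Lambda4^\ell\cdot2^{1-\ell}\le\frac{12K^2\Lambda}\gamma.$$

By Lemma 17, the probability that $X$ is nonempty after $r$ rounds is at most $K(15/16)^r$. The expected number of rounds is therefore $O(\ln K)$. The initialization makes at most $K$ fine tests, and a round makes at most $n|Q|+K=O(K\ln K)$. Each fine test involves two arms of $A$, and so costs at most $3\Lambda\gamma/\varepsilon^2$.

Finally, when $X=\emptyset$, Lemma 15 with the witnesses $f(z)$ gives $h(a)\le\varepsilon$. Altogether,
$$\mathbf E[\mathcal R_T^{\mathrm{UC}}]=O\Big(\frac{K^2\Lambda}\gamma+\frac{K\Lambda\gamma\ln^2K}{\varepsilon^2}+T\varepsilon+1\Big).$$
By the choice of $\gamma$ and $\varepsilon$, each of the first three terms equals $K^{3/4}\sqrt{T\Lambda\ln K}$. □

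## D Proof of Theorem 9

Fix an algorithm and a horizon $T$. Let $\phi_i$ be the fraction of the $2T$ positions $i_1,j_1,\dots,i_T,j_T$ occupied by arm $i$. Then
$$\mathcal R_T^S=T\sum_ih^S_{\mathbf P}(i)\,\phi_i.$$

Let $G$ be an oriented graph whose edges carry margins in $(0,\frac14]$. We write $\mathbf E_G$ for expectation when the edges of $G$ have these margins and all other pairs are exactly tied. For a tournament $\tau\supseteq G$, let $\mathbf P(G,\tau,\xi)\in\mathcal P_K$ give margin $\xi>0$ to the edges of $\tau$ outside $G$.

**Lemma 18.**

*(a) Suppose that $h^S_{\mathbf P(G,\tau,\xi)}(i)\ge\eta_i$ for all $i$ and all small $\xi$. Then $\sup_{\mathbf P\in\mathcal P_K}\mathbf E[\mathcal R_T^S]\ge T\sum_i\eta_i\,\mathbf E_G[\phi_i]$.*

*(b) Let $G'$ be obtained from $G$ by adding edges of margin $\varepsilon\le\frac14$, and let $N$ count the trials played on the added pairs. Then $|\mathbf E_{G'}[\phi_i]-\mathbf E_G[\phi_i]|\le\varepsilon\sqrt{2\mathbf E_G[N]}$ for every $i$.*

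PROOF. For fixed $T$, the expectation of $\phi_i$ is a polynomial in the entries of the preference matrix. Letting $\xi\to0$ gives (a).

For (b), the chain rule for relative entropy [19, Lemma 15.1] shows that the divergence of the history under $G$ from that under $G'$ is
$$-\tfrac12\ln(1-4\varepsilon^2)\,\mathbf E_G[N]\le4\varepsilon^2\,\mathbf E_G[N].$$
Now apply Pinsker's inequality, using $\phi_i\in[0,1]$. □

PROOF. [Proof of Theorem 9]

(a) Let $G$ be empty, and choose $w$ with $\mathbf E_G[\phi_w]\le1/K$. Form $G'$ by adding all edges out of $w$, with margin $\varepsilon=\frac18\sqrt{K/T}$. Then $\mathbf E_G[N]\le2T/K$, so Lemma 18(b) gives $\mathbf E_{G'}[\phi_w]\le\frac1K+\frac14\le\frac34$. By Proposition 3(c), every other arm has handicap at least $\varepsilon$ in every completion of $G'$. Lemma 18(a) gives regret at least $T\varepsilon/4=\sqrt{KT}/32$.

(b) Let $a\notin S(\tau)$ be a matched king that loses to $x_1,\dots,x_d$. Call the $K-1-2d\ge1$ unassigned arms beaten by $a$ *spare*.

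Let $G$ consist of $d+1$ disjoint edges $u_j\to v_j$, for $j=0,\dots,d$, each of margin $\frac14$, together with $K-2d-2$ isolated arms. Call the $v_j$ *children*, and all other arms *sources*. Let $n$ be the expected number of trials that involve a child, under $\mathbf E_G$.

*Case 1: $n\ge T^{2/3}/(2K^2)$.* Some child $v_j$ has
$$\mathbf E_G[\phi_{v_j}]\ge\frac n{2T(d+1)}\ge\frac n{KT}.$$
Complete $G$ so that $u_j$ is a Condorcet winner. Then $v_j$ has handicap at least $\frac14$. By Lemma 18(a), the worst-case regret is at least $n/(4K)\ge T^{2/3}/(8K^3)$.

*Case 2: $n<T^{2/3}/(2K^2)$.* The children have total expected share at most $n/T\le\frac12$. So some source $u$ has $\mathbf E_G[\phi_u]\ge1/(2K)$. Renumbering the edges of $G$, we may assume that $u=u_0$ or that $u$ is isolated.

We construct a bijection from $[K]$ to the arms of $\tau$.

- Send $u$ to $a$.
- Send $(u_j,v_j)$ to $(\mu(x_j),x_j)$ for $j=1,\dots,d$.
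- If $u=u_0$, send $v_0$ to a spare arm. If $u$ is isolated, there are at least two spare arms, and we send $(u_0,v_0)$ to two of them, winner first.
- Send the remaining isolated arms to the remaining spare arms.

Pulling $\tau$ back gives a tournament $\tau'\supseteq G$ in which $u$ loses exactly to $v_1,\dots,v_d$. By invariance under relabeling, $u\notin S(\tau')$.

Form $G'\subseteq\tau'$ by adding to $G$ the edges $v_j\to u$, for $j=1,\dots,d$, with margin $\varepsilon=T^{-1/3}/4$. Under $\mathbf P(G',\tau',\xi)$, raising $u$ by less than $\varepsilon$ reverses no edge. Hence $u$ has handicap at least $\varepsilon$.

Every added pair involves a child, so Lemma 18(b) gives
$$\mathbf E_{G'}[\phi_u]\ge\frac1{2K}-\varepsilon\sqrt{2n}\ge\frac1{4K}.$$
By Lemma 18(a), the worst-case regret is at least $T\varepsilon/(4K)=T^{2/3}/(16K)\ge T^{2/3}/(8K^3)$. □

## E Proof of Theorem 13

PROOF. Suppose first that $G$ has no secure arm. Give its edges margin $\frac14$, and choose $a$ with $\mathbf E_G[\phi_a]\ge1/K$. There is a tournament $\tau\supseteq G$ with $a\notin S(\tau)$ in which every edge into $a$ belongs to $G$. Under $\mathbf P(G,\tau,\xi)$, the handicap of $a$ is therefore at least $\frac14$. Lemma 18(a) gives regret at least $T/(4K)$.

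Suppose now that every oriented graph on $K$ arms has a secure arm. Compare each pair $n=\lceil T^{2/3}\ln^{1/3}(K^2T)\rceil$ times. With probability at least $1-1/T$, all estimates are accurate to within $\rho=\sqrt{\ln(K^2T)/(2n)}$.

The intervals $[(3q-1)\rho,(3q+1)\rho]$, for $q=1,\dots,\binom K2+1$, are disjoint. So one of them contains no empirical margin. Let $\eta\le3K^2\rho$ be its midpoint, and let
$$G=\{i\to j:\ \hat P_{ij}>\tfrac12+\eta\}.$$
On all remaining trials, play $(a,a)$ for an arm $a$ that is secure in $G$.

When the estimates are accurate, $G$ consists exactly of the edges of $\tau_{\mathbf P}$ with margin greater than $\eta$. Hence $\tau_{\mathbf P}^{a,\eta}$ contains $G$, and in it $a$ loses only to its in-neighbors in $G$. Since $a$ is secure, $h^S_{\mathbf P}(a)\le\eta$. The expected regret is thus at most
$$K^2n/4+3K^2\rho T+\tfrac12=O\big(K^2T^{2/3}\ln^{1/3}(KT)\big).\qquad\square$$

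## F Proof of Theorem 14

PROOF. (a) An arm of minimum in-degree in $G$ is secure for CO. Indeed, in each relevant completion its number of losses equals its in-degree in $G$, while every other arm has at least that many. Theorem 13 gives the upper bound.

For the lower bound, take a tournament on $K\ge6$ arms with the following properties: $a$ loses only to $x_1$ and $x_2$; the arm $x_1$ loses only to $y_1$; and $y_2\succ x_2$. Here $a,x_1,x_2,y_1,y_2$ are distinct. Then $a$ is a matched king with two losses, while $x_1$ has one. So $a\notin\mathrm{CO}$, and Theorem 9(b) applies.

(b) We construct a graph $G$ with no secure arm. It has 27 *core* arms $(t,p,q)\in\mathbb Z_3^3$, with edges
$$(t,p,q)\to(t+1,q,r)\qquad\text{for all }t,p,q,r\in\mathbb Z_3.$$
We call $t$ the *layer*. Edges go from each layer to the next, so the graph is oriented and has no edge inside a layer. If $K>27$, add an edge from every core arm to every additional arm.

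An additional arm lies outside the top cycle of every completion, so it is not secure for any of the four solutions.

Now fix a core arm $a=(t,p,q)$. Its in-neighbors are $x_j=(t-1,j,p)$, for $j\in\mathbb Z_3$. The in-neighbors of $x_j$ form the set $C_j=\{(t-2,k,j):k\in\mathbb Z_3\}$. The three sets $C_j$ partition layer $t-2$. Complete $G$ to a tournament $\tau$ as follows:

- $x_j$ beats every arm except $x_{j-1}$ and the members of $C_j$;
- every member of $C_{j-1}$ beats every member of $C_j$;
- $a$ beats every arm except $x_0,x_1,x_2$.

These rules are consistent with each other and with $G$. Orient the remaining pairs arbitrarily. This pattern of three cyclically arranged intermediaries is the classical way to separate the Banks set from the uncovered set (see [15, 16]). The purpose of $G$ is to make it available at every core arm.

A transitive subtournament with top arm $a$ contains none of the $x_j$. It cannot meet all three sets $C_j$, since it would then contain a cycle. If it misses $C_j$, then $x_j$ beats all its members, so it is not maximal. Hence $a\notin\mathrm{BA}(\tau)$, and so $a\notin\mathrm{TEQ}(\tau)$.

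Next, let $B=\{x_0,x_1,x_2\}$. An arm in $C_j$ beats only $x_j$ within $B$, and $x_{j-1}$ beats both that arm and $x_j$. Every other arm outside $B$ loses to all of $B$. Thus $B$ is covering, so $\mathrm{BP}(\tau)\subseteq\mathrm{MC}(\tau)\subseteq B$, and neither set contains $a$.

So no arm is secure for any of the four solutions, and Theorem 13 applies.

(c) Let $G$ be a directed cycle on $K\ge4$ arms. Given an arm $a$, label the cycle $v_1\to v_2\to\dots\to v_K\to v_1$ so that $v_2=a$. Let $\tau$ have $v_i\succ v_j$ for all $i<j$, with the single exception $v_K\succ v_1$. Then $\tau\supseteq G$, and $a$ loses only to $v_1$.

The $K-2\ge2$ triangles $(v_1,v_i,v_K)$ have only the edge $v_K\succ v_1$ in common. Hence $v_1,\dots,v_K$ is the unique linear order with one disagreement, and no order has fewer. The Slater set is therefore $\{v_1\}$.

For the Markov set, the chain is irreducible. Its stationary probabilities $p_i$ of the arms $v_i$ satisfy the balance equations
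$$p_1=1-p_1-p_K,\qquad p_2=1-p_1-p_2,\qquad(K-2)p_K=p_1.$$
Thus $2(p_1-p_2)=p_1-p_K>0$, and $a$ is not a Markov winner.

For both solutions no arm of $G$ is secure, and Theorem 13 applies. □
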